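# Short Proofs of Robust Stability for Multiagent Systems with Correlated Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hespe, Datar and Werner gave a linear matrix inequality test for mean-square stability of identical linear agents on an undirected graph with Markovian packet loss. The test covers a polytope of transition matrices generated by independent links with success probabilities in an interval. They also showed that independent links with probabilities strictly inside the interval give interior points of the polytope, so that small correlations are covered as well. This paper proves both statements by short, direct calculations. For the first, the expected Lyapunov matrix is bounded by a matrix-weighted average of agent-sized terms. For the second, the polytope is treated as an invertible linear image of the set of all transition matrices. The proof shows that the test's constraint at the smallest non-zero Laplacian eigenvalue can be dropped. It also gives an explicit admissible covariance between adjacent links, provided the test is feasible and the conditional success probabilities stay in the interval.

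## I. Introduction

Large multiagent systems (MASs) can only be analysed efficiently with conditions whose size does not grow with the network. For identical agents and ideal communication, such conditions are obtained by diagonalizing the interconnection, as Massioni and Verhaegen did in [2]. Packet loss makes the interconnection random. If the loss is Markovian, a network with $m$ links becomes a Markov jump linear system (MJLS) with $2^m$ modes.

Existing works differ in the assumptions by which they avoid this growth. Xu, Mo and Xie [3] obtain agent-sized conditions when all links fail together, while their conditions for general Markovian loss enumerate the modes. Independent links are studied in [4]–[7], where the second moment of the random Laplacian can be computed explicitly. Hespe and Werner [8] allow the success probabilities to be uncertain and to differ between links.

Building on [8], Hespe, Datar and Werner [1] obtained a scalable guarantee that tolerates correlations. It consists of a linear matrix inequality (LMI) test for a polytope of transition probability matrices (TPMs) [1, Theorem 3] and a description of that polytope [1, Theorem 6]. The proof of the test is outlined in [1], with details referred to [8]. It combines a robust MJLS criterion [9], the full-block S-procedure [10], a modal decomposition and a convexity argument in the eigenvalues. The description of the polytope rests on a dimension lemma, a lemma on extreme points, and an induction over the facets of a cube.

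In contrast, the present paper needs one matrix inequality for the test and one linear change of coordinates for the polytope. No result of the works above is assumed in these proofs.

Section II fixes the model. The stability test is proved in Section III and the description of the polytope in Section IV. Section V applies the same inequality to two examples, and Section VI concludes.

### A. Contribution

The contribution is an elementary proof of both components of the main result of [1]:

1. Theorem 2 is the stability test, with one of its constraints removed. The new step is Lemma 1, which splits the network into links instead of eigenmodes. It removes the need for a network-sized multiplier, a modal decomposition and an argument about intermediate eigenvalues.
2. Theorem 3 is the description of the polytope. Its proof uses no extreme points, facets or induction.

As a by-product, Proposition 4 gives an explicit robustness margin in terms of link covariances. A quantitative margin was asked for in the conclusions of [1].

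Several ingredients are known. Splitting the second moment of the Laplacian into mean and variance is standard [4]–[8]. For links with a common known mean, Li and Chen [6, eq. (17)] reach an expression of the form (5) below by diagonalization. Our elimination of the multiplier is the easy direction of the S-procedure [10], carried out for a single link. The Kronecker matrix $M$ of Section IV is taken from [1], where it serves to compute a dimension and to set up a linear program. Identity (12) is the usual interpolation formula for multi-affine functions on a box, see e.g. [11].

### B. Definitions & Notation

The identity matrix is $I$, the vector of ones is $\mathbf 1$, and $\preceq$ is the semidefinite order. For a symmetric matrix $S$ we write $S[z] := z^\top S z$, and $S[z_1,\dots,z_r]$ is the same form evaluated at the stacked vector. We use the rule $(A\otimes B)(C\otimes D)=AC\otimes BD$ and the fact that Kronecker products of positive semidefinite matrices are positive semidefinite. The convex hull and relative interior are denoted by $\operatorname{conv}$ and $\operatorname{relint}$.

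## II. Multiagent Systems on Lossy Networks

### A. System & Network Model

We use the setting of [1]. There are $N$ agents with $n$ states each, connected by a simple undirected graph with links $e=1,\dots,m$, where $m\ge1$. Let $b_e\in\mathbb R^N$ have entries $+1$ and $-1$ at the two ends of link $e$ and zeros elsewhere. Put $B:=[b_1\ \cdots\ b_m]$ and $B_e:=b_eb_e^\top$. The nominal Laplacian is $L^0=BB^\top=\sum_e B_e$, and $\lambda_2$ and $\lambda_N$ are its smallest non-zero and its largest eigenvalue. Since $BB^\top$ and $B^\top B$ have the same non-zero eigenvalues and $b_e^\top b_e=2$,

$$L^0\preceq\lambda_N I,\qquad B^\top B\preceq\lambda_N I,\qquad B_e^2=2B_e. \tag{1}$$

Let $\theta_e=1$ if link $e$ transmits and $\theta_e=0$ otherwise. The pattern $\theta\in\{0,1\}^m$ is identified with the mode $j=1+\sum_e\theta_e2^{m-e}$, whose Laplacian is $L_j=\sum_e\theta_eB_e$. The MAS evolves as

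$$x_{k+1}=A_{\sigma_k}x_k,\qquad A_j=I_N\otimes A^d+L_j\otimes A^c, \tag{2}$$

where $\{\sigma_k\}$ is a homogeneous Markov chain on the modes. Its TPM $\Gamma$ belongs to the set $\mathcal T_m$ of row-stochastic $2^m\times2^m$ matrices.

**Definition 1.** The MJLS (2) is *mean-square stable* if $\mathbb E[x_k]\to0$ and $\mathbb E[\|x_k\|^2]\to0$ for all $x_0$ and $\sigma_0$.

Because $\|\mathbb E[x_k]\|^2\le\mathbb E[\|x_k\|^2]$, only the second limit needs to be checked.

### B. Distributions with Independent Links

Independent links with success probabilities $p\in[0,1]^m$ give the mode distribution

$$f(p):=\begin{bmatrix}1-p_1\\p_1\end{bmatrix}\otimes\cdots\otimes\begin{bmatrix}1-p_m\\p_m\end{bmatrix}. \tag{3}$$

For $0\le\rho_l\le\rho_u\le1$, let $\hat{\boldsymbol\Gamma}_m$ be the set of TPMs in which every row equals $f(p)^\top$ for some $p\in\{\rho_l,\rho_u\}^m$. The vector $p$ may change from row to row. The uncertainty set of [1] is the polytope $\operatorname{conv}\hat{\boldsymbol\Gamma}_m$.

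## III. Stability under Uncertain Transition Probabilities

### A. A Linkwise Lyapunov Bound

Fix an $n\times n$ matrix $X\succ0$. If the mode has distribution $t$, the expected value of the Lyapunov function $(I_N\otimes X)[x]$ after one step is the quadratic form of

$$\Phi(t):=\sum_j t_j\,A_j^\top(I_N\otimes X)A_j. \tag{4}$$

We compare $\Phi$ with the agent-sized matrices

$$F(\rho):=(A^d+\lambda_N\rho A^c)^\top X(A^d+\lambda_N\rho A^c)+2\lambda_N\rho(1-\rho)\,A^{c\top}XA^c. \tag{5}$$

**Lemma 1.** *For every $p\in[0,1]^m$,*

$$\Phi(f(p))\preceq\Bigl(I_N-\frac{L^0}{\lambda_N}\Bigr)\otimes F(0)+\sum_e\frac{B_e}{\lambda_N}\otimes F(p_e). \tag{6}$$

*Proof.* Put $Y:=A^{d\top}XA^c+A^{c\top}XA^d$ and $Z:=A^{c\top}XA^c\succeq0$. With the random Laplacian $L=\sum_e\theta_eB_e$, expanding (4) gives

$$\Phi(f(p))=I_N\otimes F(0)+\mathbb E[L]\otimes Y+\mathbb E[L^2]\otimes Z.$$

Let $W:=\operatorname{diag}(p)$. Then $\mathbb E[L]=\sum_ep_eB_e=BWB^\top$ and

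$$\mathbb E[L^2]=BW(B^\top B)WB^\top+\sum_{e,e'}\operatorname{Cov}(\theta_e,\theta_{e'})\,B_eB_{e'}. \tag{7}$$

By independence, only the terms with $e=e'$ remain in the sum. Hence (1) yields $\mathbb E[L^2]\preceq\sum_e g(p_e)B_e$, where $g(\rho):=\lambda_N\rho^2+2\rho(1-\rho)$. Therefore

$$\Phi(f(p))\preceq I_N\otimes F(0)+\sum_eB_e\otimes\bigl(p_eY+g(p_e)Z\bigr).$$

This is (6), because $\rho Y+g(\rho)Z=(F(\rho)-F(0))/\lambda_N$ and $\sum_eB_e=L^0$. ∎

The weights $I_N-L^0/\lambda_N$ and $B_e/\lambda_N$ in (6) are positive semidefinite and add up to $I_N$. A common upper bound on $F(0)$ and the $F(p_e)$ therefore passes to the whole network.

### B. The Stability Test

We state the LMIs of [1] through their quadratic forms. Condition (8a) is the multiplier constraint of [1], whose parameters are $a=\sqrt\rho$ and $b=\sqrt{1-\rho}$. Conditions (8b) and (8c) are its nominal and modal LMIs. In [1], (8c) is required for both $\lambda=\lambda_2$ and $\lambda=\lambda_N$.

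**Theorem 2** (cf. [1, Theorem 3]). *Let $0\le\rho_l\le\rho_u\le1$. Suppose that $X\succ0$ and $P=P^\top\in\mathbb R^{5n\times5n}$ satisfy*

$$P\bigl[\sqrt\rho\,u,\ \sqrt{1-\rho}\,u,\ \sqrt\rho\,v,\ u,\ v\bigr]>0, \tag{8a}$$

$$A^{d\top}XA^d-X\prec0, \tag{8b}$$

$$-X[\xi]+X\bigl[A^d\xi+\sqrt\lambda\,w_1\bigr]+2X[w_2]+P\bigl[w_1,w_2,w_3,w_3,\sqrt\lambda\,A^c\xi\bigr]<0 \tag{8c}$$

*for $\lambda=\lambda_N$, all $\rho\in[\rho_l,\rho_u]$, all non-zero $(u,v)\in\mathbb R^{2n}$ and all non-zero $(\xi,w_1,w_2,w_3)\in\mathbb R^{4n}$. Then (2) is mean-square stable for every $\Gamma\in\operatorname{conv}\hat{\boldsymbol\Gamma}_m$.*

*Proof.* Given $\rho\in[\rho_l,\rho_u]$ and $\xi\ne0$, choose

$$v=\sqrt{\lambda_N}\,A^c\xi,\qquad u=w_3=\sqrt\rho\,v,\qquad w_1=\rho\,v,\qquad w_2=\sqrt{\rho(1-\rho)}\,v.$$

The last term of (8c) is then the left-hand side of (8a), so it is non-negative. The other terms add up to $(F(\rho)-X)[\xi]$. Thus $F(\rho)\prec X$, and (8b) says that $F(0)\prec X$. By compactness there is a $\gamma\in(0,1)$ with

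$$F(\rho)\preceq\gamma X\qquad\text{for all }\rho\in\{0\}\cup[\rho_l,\rho_u]. \tag{9}$$

Inserting (9) into (6) gives

$$\Phi(t)\preceq\gamma\,I_N\otimes X \tag{10}$$

for all $t=f(p)$ with $p\in[\rho_l,\rho_u]^m$. As $\Phi$ is linear, (10) holds for every row of every $\Gamma\in\operatorname{conv}\hat{\boldsymbol\Gamma}_m$.

Now let $V_k:=(I_N\otimes X)[x_k]$ and $k\ge1$. The modes $\sigma_0,\dots,\sigma_{k-1}$ determine $x_k$, and the distribution of $\sigma_k$ conditional on them is a row of $\Gamma$. So (10) gives $\mathbb E[V_{k+1}]\le\gamma\,\mathbb E[V_k]$. Hence $\mathbb E[V_k]\to0$, and $\mathbb E[\|x_k\|^2]\to0$ because $X\succ0$. ∎

*Remark.* The outline in [1] passes from $\lambda_2$ and $\lambda_N$ to the other eigenvalues by convexity of (8c) in $\sqrt\lambda$. This convexity can fail. For $w_1=w_2=w_3=0$, the only term of (8c) that depends on $\lambda$ is $\lambda P[0,0,0,0,A^c\xi]$. Its coefficient is negative for the multiplier constructed in [1, Proposition 7]. That multiplier stays feasible if the value $A^d=1$ used there is lowered slightly, and then (8b) holds too. The proof above has no such step and confirms the theorem as stated in [1].

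## IV. Geometry of the Uncertainty Set

It remains to see which TPMs are covered by Theorem 2. We work in the affine space $\mathcal H:=\{\Lambda\in\mathbb R^{2^m\times2^m} : \Lambda\mathbf 1=\mathbf 1\}$, in which $\mathcal T_m$ is the set of entrywise non-negative matrices.

**Theorem 3** (cf. [1, Theorem 6]). *Let $0\le\rho_l'\le\rho_l<\rho_u\le\rho_u'\le1$, and let $\hat{\boldsymbol\Gamma}_m$ and $\hat{\boldsymbol\Gamma}_m'$ be built from the unprimed and primed bounds.*

*i) If $\rho_l=0$ and $\rho_u=1$, then $\operatorname{conv}\hat{\boldsymbol\Gamma}_m=\mathcal T_m$.*

*ii) If $\rho_l'<\rho_l$ or $\rho_u<\rho_u'$, then $\operatorname{conv}\hat{\boldsymbol\Gamma}_m\subsetneq\operatorname{conv}\hat{\boldsymbol\Gamma}_m'$.*

*iii) If $p\in(\rho_l,\rho_u)^m$, then $\operatorname{conv}\hat{\boldsymbol\Gamma}_m$ contains a neighbourhood of $\mathbf 1f(p)^\top$ in $\mathcal H$. In particular, $\mathbf 1f(p)^\top\in\operatorname{relint}\operatorname{conv}\hat{\boldsymbol\Gamma}_m$.*

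The matrix in iii) is printed as $f(p)\mathbf 1^\top$ in [1]. We transpose it so that it is row-stochastic.

*Proof.* The vectors $f(p)$ with $p\in\{\rho_l,\rho_u\}^m$ are the columns of the $m$-fold Kronecker power

$$M:=\begin{bmatrix}1-\rho_l&1-\rho_u\\\rho_l&\rho_u\end{bmatrix}^{\otimes m}.$$

The rows of a matrix in $\hat{\boldsymbol\Gamma}_m$ are chosen freely among these vectors, so the convex hull can be taken row by row:

$$\operatorname{conv}\hat{\boldsymbol\Gamma}_m=\{\Lambda M^\top : \Lambda\in\mathcal T_m\}. \tag{11}$$

The $2\times2$ factor has determinant $\rho_u-\rho_l\neq0$ and unit column sums. So $M$ is invertible, $M^\top\mathbf 1=\mathbf 1$, and $\Lambda\mapsto\Lambda M^\top$ is a homeomorphism of $\mathcal H$. Multiplying factor by factor shows that

$$f(p)=Mf(q)\qquad\text{for}\qquad q_e:=\frac{p_e-\rho_l}{\rho_u-\rho_l}. \tag{12}$$

i) In this case $M=I$.

ii) Apply (12) with the primed bounds. Each $f(p)$ with $p\in\{\rho_l,\rho_u\}^m$ equals $M'f(q)$ for some $q\in[0,1]^m$, so the inclusion follows from (11). The success probability of the first link is a linear function of a row, and hence lies in $[\rho_l,\rho_u]$ throughout $\operatorname{conv}\hat{\boldsymbol\Gamma}_m$. On $\hat{\boldsymbol\Gamma}_m'$ it takes both values $\rho_l'$ and $\rho_u'$, so the inclusion is strict.

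iii) Here $q\in(0,1)^m$, so $\mathbf 1f(q)^\top$ has positive entries and is an interior point of $\mathcal T_m$ in $\mathcal H$. Its image under the homeomorphism is $\mathbf 1f(p)^\top$ by (12), and the image of $\mathcal T_m$ is $\operatorname{conv}\hat{\boldsymbol\Gamma}_m$ by (11). ∎

This completes the proof of the main result of [1]. If (8) is feasible and $p\in(\rho_l,\rho_u)^m$, the MAS is mean-square stable for every TPM close enough to $\mathbf 1f(p)^\top$, whatever spatial or temporal correlations it describes.

## V. Application Examples

The two examples below reuse the calculation of Lemma 1. Theorems 2 and 3 do not depend on them.

### A. First-Order Consensus

The consensus protocol has $A^d=1$ and $A^c=-\kappa$, so (8b) fails, but Lemma 1 still applies. Let the graph be connected, $0<\kappa<2/\lambda_N$ and $\rho_l>0$. Take $X=1$ and put $\delta:=\kappa\rho_l(2-\kappa\lambda_N)>0$.

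The diagonal entries of $B^\top B$ equal $2$, so $\lambda_N\ge2$ and $g(\rho)\le\lambda_N\rho$. It follows that $F(0)=1$ and $F(\rho)\le1-\lambda_N\delta$ on $[\rho_l,\rho_u]$. By (6) and linearity, $\Phi(t)\preceq I_N-\delta L^0$ for every row $t$ of any $\Gamma\in\operatorname{conv}\hat{\boldsymbol\Gamma}_m$.

The disagreement $y_k:=(I_N-\frac1N\mathbf 1\mathbf 1^\top)x_k$ also obeys (2), and $L^0[y_k]\ge\lambda_2\|y_k\|^2$. Thus

$$\mathbb E[\|y_{k+1}\|^2]\le(1-\delta\lambda_2)\,\mathbb E[\|y_k\|^2]\qquad\text{for }k\ge1.$$

This recovers [1, Proposition 7] without constructing a multiplier.

### B. An Explicit Margin for Correlated Links

Independence entered Lemma 1 only through the covariances in (7), and these can be estimated. Write $e'\sim e$ if $e'$ and $e$ are distinct links with a common agent.

**Proposition 4.** *Let $X\succ0$ and $\gamma\in(0,1)$ satisfy (9), which is possible whenever (8) is feasible. Let $\Gamma\in\mathcal T_m$ and $c\geq0$ be such that, under the distribution given by each row of $\Gamma$,*

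$$\mathbb E[\theta_e]\in[\rho_l,\rho_u]\qquad\text{and}\qquad\sum_{e'\sim e}\bigl|\operatorname{Cov}(\theta_e,\theta_{e'})\bigr|\le c$$

*for every link $e$. If $c\lambda_NA^{c\top}XA^c\prec(1-\gamma)X$, then (2) is mean-square stable.*

*Proof.* Fix a row $t$, put $p_e:=\mathbb E[\theta_e]$, and let $R$ be the symmetric matrix formed by the terms of (7) with $e\ne e'$. For such pairs, $|b_e^\top b_{e'}|$ is $1$ if $e'\sim e$ and $0$ otherwise. For $y\in\mathbb R^N$ and $z=B^\top y$ we therefore have

$$R[y]\le\sum_e\sum_{e'\sim e}\bigl|\operatorname{Cov}(\theta_e,\theta_{e'})\bigr|\,\frac{z_e^2+z_{e'}^2}{2}\le c\|z\|^2\le c\lambda_N\|y\|^2.$$

The proof of Lemma 1 bounds $\Phi(t)$ by the right-hand side of (6) plus $R\otimes Z$. By (9),

$$\Phi(t)\preceq I_N\otimes(\gamma X+c\lambda_NZ)\preceq\gamma'\,I_N\otimes X$$

for some $\gamma'<1$ that does not depend on the row. The last paragraph of the proof of Theorem 2 now applies. ∎

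The admissible $c$ depends on the graph only through $\lambda_N$. No bound is imposed on the covariance of links without a common agent.

For an illustration, take a ring with an even number $N\ge4$ of scalar agents, so that $\lambda_N=4$. Let $A^d=\frac12$, $A^c=-\frac12$, $\rho_l=\rho_u=\frac12$ and $X=1$. Then $F(0)=\frac14$ and $F(\frac12)=\frac34$, so every $c<\frac14$ is admissible. Each link has variance $\frac14$ and two adjacent links. Whatever its size, the ring is therefore stable if, in each row of $\Gamma$, all links succeed with probability $\frac12$ and adjacent links have correlation coefficients of modulus below $\frac12$.

Some restriction on the correlation is necessary here. Suppose that a single fair coin, tossed afresh at each step, switches all links together. The state $(1,-1,\dots,1,-1)^\top$ is then multiplied by $\frac12$ or $-\frac32$ with equal probability, and its second moment grows by the factor $\frac54$ per step.

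## VI. Conclusions

Both parts of the robustness result of Hespe, Datar and Werner follow from direct calculations. The stability test comes from the weighted average (6), and the properties of the uncertainty set come from the change of coordinates (11). The first calculation also removes one constraint from the test and quantifies the admissible covariance between adjacent links. Like the original test, Theorem 2 and Proposition 4 are sufficient conditions and require the uncoupled agents to be stable. A natural next question is whether a similar linkwise bound can treat synchronization of unstable agents.

## References

[1] C. Hespe, A. Datar, and H. Werner, "Robust stability for multiagent systems with spatio-temporally correlated packet loss," arXiv preprint, March 2024.

[2] P. Massioni and M. Verhaegen, "Distributed control for identical dynamically coupled systems: A decomposition approach," *IEEE Trans. Autom. Control*, vol. 54, no. 1, 2009.

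[3] L. Xu, Y. Mo, and L. Xie, "Distributed consensus over Markovian packet loss channels," arXiv:1810.03314, 2018.

[4] S. Patterson, B. Bamieh, and A. El Abbadi, "Convergence rates of distributed average consensus with stochastic link failures," *IEEE Trans. Autom. Control*, vol. 55, no. 4, 2010.

[5] A. Diwadkar and U. Vaidya, "Limitations and tradeoffs in synchronization of large-scale networks with uncertain links," arXiv:1409.3249, 2014.

[6] Z. Li and J. Chen, "Robust consensus for multi-agent systems communicating over stochastic uncertain networks," arXiv:1703.09877, 2017.

[7] C. Hespe, H. Saadabadi, A. Datar, H. Werner, and Y. Tang, "A decomposition approach to multi-agent systems with Bernoulli packet loss," 2023. Cited as described in [1].

[8] C. Hespe and H. Werner, "A scalable approach for analysing multi-agent systems with heterogeneous stochastic packet loss," 2023. Cited as described in [1].

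[9] R. C. L. F. Oliveira, A. N. Vargas, J. B. R. do Val, and P. L. D. Peres, "Robust stability, $H_2$ analysis and stabilisation of discrete-time Markov jump linear systems with uncertain probability matrix," *Int. J. Control*, vol. 82, no. 3, 2009.

[10] C. W. Scherer, "Robust mixed control and linear parameter-varying control with full block scalings," in *Advances in Linear Matrix Inequality Methods in Control*. SIAM, 2000.

[11] C. Belta and L. C. G. J. M. Habets, "Controlling a class of nonlinear systems on rectangles," *IEEE Trans. Autom. Control*, vol. 51, no. 11, pp. 1749–1759, 2006.
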